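# View Privacy in Multi-armed Bandits: Exact Conversions and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can be differentially private (DP) in the rewards it observes (View DP), or in the table of all rewards it could have observed (Table DP). The two notions coincide for pure DP. Azize and Basu (2024) left open the best conversion from the first to the second under relaxed privacy. We determine it. With $K$ arms and $T$ rounds, the worst-case growth of every $f$-divergence is a factor of exactly $K^{T-1}$. We then show that the difference changes how well one can learn. For $\delta\le1/T$, the minimax regret under $(0,\delta)$-View DP is $\Theta(\min\{T,\sqrt{KT\ln(1/\delta)}\})$, whereas $(0,\delta)$-Table DP forces linear regret. Under $\rho$-concentrated View DP it is $\Theta(\min\{T,\sqrt{KT}+(K^3T/\rho)^{1/4}\})$, which can be polynomially smaller than under the table definition.

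## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits how much one person's data can affect the output of an algorithm. It is often used in a relaxed form that tolerates a large privacy loss on rare outputs (Bun and Steinke, 2016; Mironov, 2017). We write $D_\alpha$ for the Rényi divergence of order $\alpha$.

**Definition 1 (Differential Privacy).** Consider a mechanism with output law $P_z$ on input $z$. Each condition below is required for all neighbouring inputs $z,z'$.

- It is *$(\epsilon,\delta)$-DP* if $P_z(E)\le e^\epsilon P_{z'}(E)+\delta$ for every event $E$. The case $\delta=0$ is *pure* DP.
- It is *$(\alpha,\gamma)$-Rényi DP* if $D_\alpha(P_z\|P_{z'})\le\gamma$.
- It is *$\rho$-zero-concentrated DP* (zCDP) if $D_\alpha(P_z\|P_{z'})\le\rho\alpha$ for all $\alpha>1$.

In a multi-armed bandit there are two candidates for the input. Take a trial in which each of $T$ patients receives one of $K$ treatments. The input may be the *table* of every patient's response to every treatment. It may also be the *view*, which lists only the $T$ observed responses. Both choices are common, and they have been used interchangeably (see Azize et al., 2025).

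For pure DP the choice is immaterial (Basu et al., 2019). For approximate DP, Azize and Basu (2024) proved that $(\epsilon,\delta)$-View DP implies $(\epsilon,K^T\delta)$-Table DP, and gave an example showing that some loss is necessary. They posed the best conversion as an open problem. A loss that is constant, or polynomial in $T$, would make the view definition a safe substitute. We show that it is not one.

The reason is that a fixed view is a table with constant rows. It describes a population on which the choice of treatment has no effect. Pure DP bounds the privacy loss of every action sequence, however unlikely that sequence is in this population. Relaxed DP discounts unlikely sequences. For a randomised policy, these include the sequences that contain strong evidence that the treatments differ, and such evidence is what a bandit algorithm sets out to collect.

**Our Contribution.** We give the exact conversion from views to tables for every $f$-divergence, and hence for approximate and Rényi DP. For zCDP we determine the order of the conversion and its leading constant as $T\to\infty$ (Section 3).

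We then construct policies that exploit the difference (Section 4). Any policy becomes $(0,\delta)$-View DP if it is preceded by a randomisation test, with no noise added. A second construction has a privacy loss that is always bounded and usually zero, which makes it suitable for zCDP.

We prove matching regret lower bounds (Section 5). They determine the minimax regret under View zCDP up to universal constants, and under any privacy profile up to logarithmic factors. Table 1 collects the results. Section 6 discusses earlier work, and Appendices A to C contain the proofs.

| Privacy level | Best Table guarantee implied by the View guarantee | Minimax regret, View | Regret lower bound, Table |
|---|---|---|---|
| $(0,\delta)$ | $(0,K^{T-1}\delta)$ | $\sqrt{KT\ln(1/\delta)}$ | $T$ |
| $(\epsilon,\delta)$ | $(\epsilon,K^{T-1}\delta)$ | $\min\{\sqrt{KT\ln(1/\delta)},\ \sqrt{KT}+K/\epsilon\}$ † | $\sqrt{KT}+\frac{K}{\epsilon+K\delta}$ |
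| $\rho$-zCDP | $\Theta(\min\{\rho L,\sqrt{\rho L}\})$-zCDP | $\sqrt{KT}+(K^3T/\rho)^{1/4}$ | $\sqrt{KT}+\frac{K}{\sqrt{\rho\ln K}}$ |

*Table 1: Here $L=(T-1)\ln K$, $\delta\le1/T$ and $\rho\le1$. Regrets are capped at $T$ and stated up to universal constants. † In the upper bound, $K/\epsilon$ carries an extra factor $\ln^2(eT/K)$.*

## 2 Multi-armed Bandits

There are $K\ge2$ arms and $T\ge2$ rounds, and rewards lie in $[0,1]$. A *policy* $\pi$ draws the arm $a_t\in[K]$ from a distribution $\pi_t(\cdot\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$. An algorithm with internal randomness defines a policy by conditioning. For $a\in[K]^T$ and $r\in[0,1]^T$, put

$$\pi(a\,\|\,r)=\prod_{t=1}^T\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1}).$$

This quantity does not depend on $r_T$.

In a *stochastic environment* $\nu$, each pull of arm $i$ returns an independent reward from a fixed law with mean $\mu_i$. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $N_i$ be the number of pulls of arm $i$. The *regret* is

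$$\mathrm{Reg}(\pi,\nu,T)=\sum_i\Delta_i\,\mathbb E_\nu[N_i].$$

The *minimax regret* $\mathrm{Reg}^*$ of a class of policies is $\inf_\pi\sup_\nu\mathrm{Reg}(\pi,\nu,T)$, with the infimum taken over the class.

Statements about regret assume $T\ge K$. The letters $c,C$ denote positive universal constants. Even without privacy, every policy satisfies (Auer et al., 2002b)

$$\sup_\nu\mathrm{Reg}(\pi,\nu,T)\ge c\sqrt{KT}.\tag{1}$$

## 3 View and Table Privacy: Definitions and Conversions

Let $V_r$ be the law of the action sequence when round $t$ returns $r_t$, whichever arm is pulled. For a table $x\in[0,1]^{T\times K}$, let $M_x$ be its law when round $t$ returns $x_{t,a_t}$. Two views are neighbours if they differ in at most one entry. Two tables are neighbours if they differ in at most one row.

**Definition 2 (View and Table Privacy; Azize and Basu, 2024).** A policy satisfies a condition of Definition 1 in the *View* sense if $r\mapsto V_r$ satisfies it. It satisfies the condition in the *Table* sense if $x\mapsto M_x$ does.

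Both laws are evaluations of the same function:

$$V_r(a)=\pi(a\,\|\,r),\qquad M_x(a)=\pi\big(a\,\|\,x_{1,a_1},\dots,x_{T,a_T}\big).\tag{2}$$

This identity gives the equivalence of the two notions for pure DP (Basu et al., 2019).

For a convex function $f$ with $f(1)=0$, let $D_f(P\|Q)=\sum_aQ(a)f(P(a)/Q(a))$, with the usual limiting conventions at zero. Let $\mathsf V_f(\pi)$ be the supremum of $D_f(V_r\|V_{r'})$ over neighbouring views. Let $\mathsf T_f(\pi)$ be the supremum of $D_f(M_x\|M_{x'})$ over neighbouring tables.

**Theorem 1 (Exact Conversion).** *For every policy and every $f$,*

$$\mathsf V_f(\pi)\le\mathsf T_f(\pi)\le K^{T-1}\,\mathsf V_f(\pi).$$

*For any two distributions $P,Q$ on $[K]$, there is a policy such that, for all $f$ simultaneously,*

$$\mathsf T_f(\pi)=K^{T-1}\,\mathsf V_f(\pi)=\max\{D_f(P\|Q),D_f(Q\|P)\}.$$

*Proof Sketch.* A pair of tables induces at most $K^{T-1}$ pairs of views. The extremal policy plays uniformly and reacts only when the rewards encode all of its past actions. A table can make this certain, while a fixed view matches the actions with probability at most $K^{-(T-1)}$. ∎

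The exponential loss does not need finely graded rewards. For rewards in $\{0,1\}$, the optimal factor lies between $2^{T-2}$ and $2^{T-1}$ (Appendix A.1).

**Corollary 2 (Approximate and Rényi DP).**

1. *Let $\delta^*=\min\{1,K^{T-1}\delta\}$. Every $(\epsilon,\delta)$-View DP policy is $(\epsilon,\delta^*)$-Table DP. Some $(0,\delta)$-View DP policy is not $(\epsilon',\delta')$-Table DP for any finite $\epsilon'$ and any $\delta'<\delta^*$.*
2. *Every $(\alpha,\gamma)$-View Rényi DP policy is $(\alpha,\gamma^*)$-Table Rényi DP, and no smaller value works, where*
$$\gamma^*=\frac1{\alpha-1}\ln\Big(1+K^{T-1}\big(e^{(\alpha-1)\gamma}-1\big)\Big).$$

Concentrated privacy constrains all Rényi orders at once, so it degrades more slowly.

**Theorem 3 (Concentrated DP).** *Let $0<\rho\le1$ and $L=(T-1)\ln K$. Let $\rho^*$ be the least number such that every $\rho$-View zCDP policy is $\rho^*$-Table zCDP. Then*

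$$c\min\{\rho L,\sqrt{\rho L}\}\le\rho^*\le C\min\{\rho L,\sqrt{\rho L}\}.$$

*For fixed $\rho$ and $K$, we have $\rho^*=(2+o(1))\sqrt{\rho T\ln K}$ as $T\to\infty$.*

## 4 Mechanisms for Achieving View Privacy

The extremal policy of Theorem 1 does not learn. We now give two constructions that do. A *sweep* over a list of arms pulls each entry once, in a fresh uniformly random order.

**A Gate in Front of Any Policy.** Fix a policy $\pi$ and $\delta\in(0,1]$, and let $\ell=\ln(4T/\delta)$. Sweep repeatedly over all $K$ arms. After $n$ sweeps, let $Z_i(n)$ be the total reward of arm $i$ minus the total reward of arm 1. As soon as $|Z_i(n)|>\sqrt{2n\ell}$ for some $i$, start $\pi$ and follow it until round $T$. Call the resulting policy $\pi^\delta$.

**Theorem 4 (Gated Policies).** *The policy $\pi^\delta$ is $(0,\delta)$-View DP. In every environment with $\Delta_{\max}=\max_i\Delta_i>0$,*

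$$\mathrm{Reg}(\pi^\delta,\nu,T)\le\mathrm{Reg}(\pi,\nu,T)+\frac{34K\ln(4T/\delta)}{\Delta_{\max}}.$$

The policy $\pi$ is arbitrary. It could disclose each patient's binary response through the next action, and $\pi^\delta$ would still be View DP with $\epsilon=0$.

**Duels with a Dead Zone.** The gate can have infinite privacy loss, which zCDP forbids. We replace it with soft thresholding, $\mathrm{soft}_b(z)=\mathrm{sign}(z)(|z|-b)_+$.

Fix functions $\epsilon(n)\in(0,\infty]$ and $\delta(n)\in(0,1]$, and put $b(n)=\sqrt{2n\ln(4/\delta(n))}$. A *duel of length $n$* between two arms, which may coincide, consists of $n$ sweeps over the pair. Let $Z$ be the total reward of the first entry minus that of the second. The duel returns

$$Y=\mathrm{soft}_{b(n)}(Z)+\mathrm{Laplace}(1/\epsilon(n)).$$

No noise is added when $\epsilon(n)=\infty$.

**The Tournament Policy.** Choose a nondecreasing function $w$ such that $w(n)/\sqrt n$ is nonincreasing and

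$$w(n)\ge b(n)+\sqrt n+1/\epsilon(n).$$

Let $S$ be the power of two in $[K,2K)$. Fill $S$ slots with arms so that every arm appears. Let $J=\lfloor\log_2(T/K)\rfloor$ and $\lambda_j=1+J-j$. Phase $j=0,\dots,J$ has two parts.

1. *Knockout.* Run a binary knockout tournament on the arms in the slots. Duels at level $k=0,1,\dots$ have length $\lceil2^j(3/2)^k\rceil$, and the sign of $Y$ decides the winner. The slots are left unchanged.
2. *Replacement.* The champion, as first entry, has a duel of length $2^j$ with the arm in each slot. It replaces that arm if $Y>\lambda_jw(2^j)$.

Play stops at round $T$. Phase $J$ alone is longer than $T$, so the phases cover the horizon.

Call two distributions *$\epsilon$-close* if their likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$.

**Lemma 5 (Privacy and Regret of the Tournament).** *For every $f$ and every environment $\nu$,*

$$\mathsf V_f(\pi)\le\sup_n\ \delta(n)\sup_{P,Q\ \epsilon(n)\text{-close}}D_f(P\|Q),\qquad \mathrm{Reg}(\pi,\nu,T)\le CK\sum_{j=0}^J\lambda_j\,w(2^j).$$

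**Theorem 6 (View-Private Regret Upper Bounds).**

1. *For $\epsilon\in(0,\infty]$ and $\delta\in(0,1]$, there is a policy that is both $(\epsilon,0)$-View DP and $(0,\delta)$-View DP, with regret at most*
$$C\Big(\sqrt{KT\ln(4/\delta)}+\frac K\epsilon\ln^2\frac{eT}K\Big).$$
2. *For every $\rho>0$, there is a $\rho$-View zCDP policy with regret at most $C\big(\sqrt{KT}+(K^3T/\rho)^{1/4}\big)$.*

## 5 Regret Lower Bounds for Private Bandits

**Sensitivity Decomposition.** A lower bound obtained by converting views to tables would lose the factor in Theorem 1. We instead use View privacy in an environment where all arms are identical, and change measure from there.

Consider Bernoulli environments, and let $(A,R)$ be the random actions and rewards. For $r\in\{0,1\}^T$, let $r^{(t)}$ be $r$ with entry $t$ flipped. Define

$$\psi_t(a,r)=\frac{|\pi(a\,\|\,r)-\pi(a\,\|\,r^{(t)})|}{\pi(a\,\|\,r)+\pi(a\,\|\,r^{(t)})}\in[0,1],$$

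with $0/0=0$. We abbreviate $\psi_t(A,R)$ to $\psi_t$.

**Lemma 7 (Sensitivity Decomposition).** *If $\mu_i\in[1/4,3/4]$ and the event $E$ depends only on the actions, then*

$$\Big|\frac{\partial}{\partial\mu_i}\mathbb P_\nu(E)\Big|\le4\,\mathbb E_\nu\Big[\mathbf 1_E\sum_{t:A_t=i}\psi_t\Big].$$

**Transfer from Identical Arms.** Let $\mathbb P_0$ refer to the environment in which all means are $1/2$. Let $\mathbb P_{i,\theta}$ refer to the one in which the mean of arm $i$ is raised to $1/2+\theta$. Set

$$m=\frac{3T}{2K},\qquad E_i=\{N_i\le m\},\qquad\Gamma(\theta)=\frac1K\sum_i\mathbb E_{i,\theta}\Big[\mathbf 1_{E_i}\sum_{t:A_t=i}\psi_t\Big].$$

**Lemma 8 (Transfer).** *Fix a policy and $\Delta\in(0,1/4]$.*

1. *If $\Delta\,\Gamma(\theta)\le1/24$ for all $\theta\in[0,\Delta]$, then the worst-case regret is at least $\Delta T/24$.*
2. *For all $u\ge0$ and $\theta\in[0,\Delta]$,*
$$\Gamma(\theta)\le m\Big(u+e^{6m\Delta^2}\max_t\big(\mathbb E_0(\psi_t-u)_+^{4/3}\big)^{3/4}\Big).$$

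The exponent $m\Delta^2$ measures the available evidence that the arms differ. It takes the place of $T\ln K$ in the worst-case conversion.

### 5.1 Minimax Regret

**Theorem 9 (Approximate View DP).** *For $\epsilon\ge0$ and $0\le\delta\le1/T$, the minimax regret of $(\epsilon,\delta)$-View DP policies satisfies*

$$\mathrm{Reg}^*\ge c\min\Big\{T,\ \sqrt{KT\ln\tfrac1\delta},\ \sqrt{KT}+\frac K\epsilon\Big\},$$

$$\mathrm{Reg}^*\le C\min\Big\{T,\ \sqrt{KT\ln\tfrac1\delta},\ \sqrt{KT}+\frac K\epsilon\ln^2\frac{eT}K\Big\}.$$

The bounds agree up to constants whenever $\epsilon\le\sqrt{K/(T\ln(1/\delta))}$. In that range, the order of the regret does not depend on $\epsilon$.

**Theorem 10 (Concentrated View DP).** *For every $\rho>0$, the minimax regret of $\rho$-View zCDP policies is*

$$\mathrm{Reg}^*=\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\big(K^3T/\rho\big)^{1/4}\Big\}\Big),$$

*with universal constants.*

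The same argument covers any guarantee given by a privacy profile.

**Corollary 11 (General Profiles).** *Let $\bar\delta:[0,\infty)\to[0,1]$ be nonincreasing. Consider the policies that are $(\epsilon,\bar\delta(\epsilon))$-View DP for every $\epsilon\ge0$. Put*

$$\Psi=\inf_{\epsilon>0}\max\Big\{\frac K\epsilon,\ \sqrt{KT\ln(1/\bar\delta(\epsilon))}\Big\},\qquad B=\min\{T,\sqrt{KT}+\Psi\}.$$

*Then $cB/\sqrt{\ln T}\le\mathrm{Reg}^*\le CB\ln^2(eT/K)$.*

Table privacy controls $\psi_t$ in every environment, so no change of measure is needed.

**Theorem 12 (Table DP).** *Under $(\epsilon,\delta)$-Table DP,*

$$\mathrm{Reg}^*\ge c\min\Big\{T,\sqrt{KT}+\frac K{\epsilon+K\delta}\Big\}.$$

*Under $\rho$-Table zCDP with $\rho\le1$,*

$$\mathrm{Reg}^*\ge c\min\Big\{T,\sqrt{KT}+\frac K{\sqrt{\rho\ln K}}\Big\}.$$

### 5.2 Problem-dependent Regret

The minimax rates differ polynomially only when the privacy parameters are small relative to the horizon. In a fixed environment, a difference appears already at fixed $\epsilon$. Call a sequence of policies $(\pi^{(T)})$ *consistent* if its regret is $o(T^s)$ for every $s>0$ in every Bernoulli environment.

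**Theorem 13 (Problem-dependent Table DP Bound).** *Fix $\epsilon>0$. Let $(\pi^{(T)})$ be consistent, and let each $\pi^{(T)}$ be $(\epsilon,T^{-2})$-Table DP. In every Bernoulli environment with means in $[1/4,3/4)$ and a unique best arm,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(\pi^{(T)},\nu,T)}{\ln T}\ge\frac{K-1}{4\epsilon}.$$

For comparison, UCB1 has regret $O(\sum_{i:\Delta_i>0}\ln T/\Delta_i)$ (Auer et al., 2002a). By Theorem 4, its gated version has regret of the same order in these environments and is $(0,T^{-2})$-View DP.

### 5.3 Discussion

Theorem 1 leaves room for the hope that a View-private policy could be modified into a Table-private one with similar parameters and regret. The regret bounds rule this out in general. Take two arms.

- At privacy level $(0,1/T)$, the minimax regret is $\Theta(\sqrt{T\ln T})$ for views and $\Theta(T)$ for tables.
- Under $T^{-2}$-zCDP, it is $\Theta(T^{3/4})$ for views and $\Theta(T)$ for tables.

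## 6 Existing Results for View and Table Privacy

**Existing Conversions.** Thakurta and Smith (2013) and Mishra and Thakurta (2015) define privacy on tables, while Sajed and Sheffet (2019) define it on views. The closest work to ours is Azize and Basu (2024), which names the two notions, proves the $K^T$ bound and separates them by an example. The upper bound in Theorem 1 sharpens their bound and extends it to all $f$-divergences. Its exact tightness and the zCDP conversion are, to our knowledge, new.

View DP is also oblivious DP in the continual release model. In that model, oblivious and adaptive privacy agree for pure DP and differ for approximate DP (Denisov et al., 2022; see also Jain et al., 2023, and Bun et al., 2026). A mechanism that misbehaves when its input echoes an earlier random output is a familiar device in such separations, and Theorem 1 uses it. Our regret separations need no adaptive adversary, since they hold in stochastic bandits.

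**Existing Regret Bounds.** Under pure DP, the additive cost $K\ln T/\epsilon$ is necessary (Shariff and Sheffet, 2018) and attainable (Sajed and Sheffet, 2019). Azize and Basu (2022) and Azize et al. (2025) refine these results. Azize and Basu (2024) prove a cost of order $\rho^{-1/2}$ under an interactive form of zCDP that implies Table zCDP. Theorems 12 and 13 are bounds of these known types, included so that our comparisons use identical parameters. We know of no earlier minimax characterisation under relaxed View DP, and no earlier regret separation between the two notions.

**Borrowed Techniques.** The gate is a randomisation test of Fisher's (1935) sharp null hypothesis. Knockouts with growing budgets go back to Feige et al. (1994). Finding a good reference arm and then discarding arms against it follows Karnin et al. (2013). Using each reward in one noisy statistic is standard in private bandits (Sajed and Sheffet, 2019). Lemma 7 is a derivative formula of Margulis–Russo type.

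## 7 Discussion and Future Work

We have determined the optimal conversion from View DP to Table DP, and shown that the two notions lead to different optimal regret. Approximate and concentrated guarantees for bandits should therefore be proved for tables. Our results concern the definitions, and do not show that any published algorithm violates Table DP.

Two gaps remain. The term $K/\epsilon$ in Theorem 9 is determined only up to a factor $\ln^2(eT/K)$. We also do not know the exact problem-dependent constant under View DP when $\delta$ decays polynomially in $T$.

## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002b.
- A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*, 2022.
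- A. Azize and D. Basu. Concentrated differential privacy for bandits. *SaTML*, 2024. arXiv:2309.00557.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.
- D. Basu, C. Dimitrakakis and A. Tossou. Privacy in multi-armed bandits: Fundamental definitions and lower bounds. arXiv:1905.12298, 2019.
- M. Bun, M. Gaboardi and C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. Preprint, 2026.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
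- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- R. A. Fisher. *The Design of Experiments*. 1935.
- P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- N. Mishra and A. Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. *UAI*, 2015.
- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019.
- R. Shariff and O. Sheffet. Differentially private contextual linear bandits. *NeurIPS*, 2018.
- A. Thakurta and A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. *NeurIPS*, 2013.

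## Appendix A. Proofs of Section 3 (Definitions and Conversions)

### A.1 Proof of Theorem 1

**Step 1: The two inequalities.** If row $t$ of $x$ is constantly $r_t$ for every $t$, then $M_x=V_r$. Hence $\mathsf V_f\le\mathsf T_f$.

Subtracting a supporting line at 1 from $f$ does not change $D_f$, so assume $f\ge0$. Then $D_f(P\|Q)=\sum_a\phi(P(a),Q(a))$ with $\phi\ge0$.

Fix neighbouring tables $x,x'$. For a prefix $z\in[K]^{T-1}$, let $r^z=(x_{1,z_1},\dots,x_{T-1,z_{T-1}},0)$, and define $r'^z$ from $x'$ in the same way. Then

$$D_f(M_x\|M_{x'})\overset{(a)}{=}\sum_z\ \sum_{a\text{ extending }z}\phi\big(V_{r^z}(a),V_{r'^z}(a)\big)\overset{(b)}{\le}\sum_zD_f(V_{r^z}\|V_{r'^z})\overset{(c)}{\le}K^{T-1}\mathsf V_f(\pi).$$

Here (a) follows from (2), (b) uses $\phi\ge0$, and (c) holds because $r^z$ and $r'^z$ are neighbours.

**Step 2: The extremal policy.** Choose $2K$ distinct rewards $u_1,\dots,u_K,v_1,\dots,v_K$. Let every row of $x$ be $(u_1,\dots,u_K)$. Obtain $x'$ by changing the first row to $(v_1,\dots,v_K)$.

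The policy plays independently and uniformly in rounds $1,\dots,T-1$. In round $T$ it draws from

- $P$, if $r_t=x_{t,a_t}$ for all $t<T$;
- $Q$, if $r_t=x'_{t,a_t}$ for all $t<T$;
- $G=(P+Q)/2$, otherwise.

Let $d=\max\{D_f(P\|Q),D_f(Q\|P)\}$. The laws $M_x$ and $M_{x'}$ are products of the uniform law on prefixes with $P$ and $Q$ respectively. Therefore $\mathsf T_f(\pi)\ge d$.

**Step 3: Its divergence on views.** The $2K$ rewards are distinct, so under any view at most one prefix is followed by a law other than $G$. Call that prefix special. Each prefix has probability $K^{-(T-1)}$.

If two views have the same special prefix, their divergence is at most $K^{-(T-1)}d$. Otherwise at most two prefixes contribute, and each compares $G$ with $P$ or $Q$, in some order. By joint convexity, each such comparison has divergence at most $d/2$. In both cases the total is at most $K^{-(T-1)}d$.

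Thus $d\le\mathsf T_f(\pi)\le K^{T-1}\mathsf V_f(\pi)\le d$. ∎

**Binary rewards.** In Step 1, group the prefixes by the pair $(r^z,r'^z)$. There are at most $2^{T-1}$ unequal pairs, which gives the upper bound $2^{T-1}$.

For the lower bound, play uniformly on two arms, with $(u_1,u_2)=(0,1)$ and $(v_1,v_2)=(1,0)$. Each view now has two special prefixes. Flipping $r_1$ changes two conditional laws, each by at most $d$ in divergence. Flipping another reward changes at most four, each by at most $d/2$. Hence $\mathsf V_f\le2^{-(T-2)}d$, while $\mathsf T_f\ge d$.

### A.2 Proof of Corollary 2

For $f(y)=(y-e^\epsilon)_+$, the condition $D_f\le\delta$ is the $(\epsilon,\delta)$-DP inequality. Theorem 1 therefore gives the conversion in part 1.

For tightness, let $Q$ be the point mass at arm 1, and let $P$ move mass $\delta^*$ from arm 1 to arm 2. Their total variation distance is $\delta^*$, so the extremal policy is $(0,\delta)$-View DP. The event $\{a_T=2\}$ has probability $\delta^*$ under $M_x$ and zero under $M_{x'}$.

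For part 2, use the $f$-divergence

$$H_\alpha=e^{(\alpha-1)D_\alpha}-1,$$

which corresponds to $f(y)=y^\alpha-1$. For tightness, take $P=(q,1-q)$ and $Q=(1-q,q)$ on two arms. Choose $q$ by continuity so that $D_\alpha(P\|Q)=\gamma^*$. ∎

### A.3 Proof of Theorem 3

The next lemma shows that a bounded privacy loss is compatible with zCDP if it occurs rarely enough. Put $h(\Lambda)=4\Lambda(1+\Lambda)e^\Lambda$. Since $4\Lambda\le e^{2\Lambda}$ and $1+\Lambda\le e^\Lambda$, we have $h(\Lambda)\le e^{4\Lambda}$.

**Lemma 14.** *Let $\rho,\Lambda>0$ and $\epsilon=2\sqrt{\rho\Lambda}$. If $P,Q$ are $\epsilon$-close, then for all $\alpha>1$,*

$$H_\alpha(P\|Q)\le h(\Lambda)\big(e^{\rho\alpha(\alpha-1)}-1\big).$$

*Proof.* For $\epsilon$-close laws, $D_\alpha\le\min\{\epsilon,\alpha\epsilon^2/2\}$ (Bun and Steinke, 2016). Let

$$s=\rho\alpha(\alpha-1),\qquad v=2\sqrt{\Lambda s},\qquad y=\sqrt s-\sqrt\Lambda.$$

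Then $(\alpha-1)D_\alpha\le\min\{v,v^2/2\}$. Using $e^z-1\le ze^z$,

$$H_\alpha\le\tfrac12v^2e^v=2\Lambda e^\Lambda\cdot se^s\cdot e^{-y^2}.$$

To conclude, use $se^s\le(1+s)(e^s-1)$ and

$$(1+s)e^{-y^2}\le(1+2\Lambda+2y^2)e^{-y^2}\le2(1+\Lambda).\qquad∎$$

**Step 1: Lower bound.** Let $\Lambda$ solve $h(\Lambda)=e^L$. Then $\Lambda\ge L/4$, and $\Lambda/L\to1$ as $L\to\infty$. Put $\epsilon_0=2\sqrt{\rho\Lambda}$. Take $P=(q,1-q)$ and $Q=(1-q,q)$ with $q/(1-q)=e^{\epsilon_0}$.

By Theorem 1 and Lemma 14, the extremal policy for this pair is $\rho$-View zCDP. Letting $\alpha\downarrow1$ in its table guarantee gives

$$\rho^*\ge\mathrm{KL}(P\|Q)=\epsilon_0\tanh(\epsilon_0/2).$$

This is at least $c\min\{\rho L,\sqrt{\rho L}\}$. For fixed $\rho$, it equals $(2-o(1))\sqrt{\rho L}$ as $L\to\infty$.

**Step 2: Upper bound for $\rho L\ge1$.** Now let $P,Q$ be the laws of a $\rho$-View zCDP policy on neighbouring tables. Applying Theorem 1 to $H_\alpha$ gives $D_\alpha\le\rho\alpha+L/(\alpha-1)$, in both directions. Rényi divergence is nondecreasing in its order. Evaluating the bound at order $\alpha+\sqrt{L/\rho}$ therefore gives

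$$D_\alpha\le\rho\alpha+2\sqrt{\rho L}\qquad\text{for all }\alpha>1.\tag{3}$$

Hence $\rho^*\le\rho+2\sqrt{\rho L}$. This proves the upper bound for $\rho L\ge1$, and the asymptotic statement.

**Step 3: Upper bound for $\rho L<1$.** Put $\sigma=\sqrt{\rho L}$. Since $L\ge\ln2$, we have $\rho\le2\sigma^2$. For $\alpha\ge1/\sigma$, inequality (3) gives $D_\alpha\le4\sigma^2\alpha$.

Let $1<\alpha<1/\sigma$. Write $Z=\ln(P/Q)$ and $g(z)=e^{\alpha z}-\alpha e^z+\alpha-1$, so that $H_\alpha(P\|Q)=\mathbb E_Qg(Z)$. We have $g(0)=0$ and $|g'(z)|\le\alpha(\alpha-1)|z|e^{\alpha|z|}$. Therefore

$$g(z)\le\tfrac12\alpha(\alpha-1)z^2e^{\alpha|z|}\le\alpha(\alpha-1)\sigma^2e^{2|z|/\sigma}.$$

With $\beta=2/\sigma$, inequality (3) gives $D_{\beta+1}\le8\sigma$ in both directions. It follows that

$$\mathbb E_Qe^{\beta|Z|}\le e^{(\beta-1)D_\beta(P\|Q)}+e^{\beta D_{\beta+1}(Q\|P)}\le2e^{16}.$$

Thus $D_\alpha\le H_\alpha/(\alpha-1)\le2e^{16}\rho L\,\alpha$. ∎

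## Appendix B. Proofs of Section 4 (Mechanisms)

### B.1 Proof of Theorem 4

**Step 1: Privacy.** Fix a view, and consider the policy that sweeps until round $T$ regardless of the rewards. The increments of $Z_i$ are independent across sweeps, symmetric, and in $[-1,1]$. By Hoeffding's inequality,

$$\mathbb P\big(|Z_i(n)|>\sqrt{2n\ell}\big)\le2e^{-\ell}.$$

There are at most $T$ pairs $(i,n)$, so the gate opens with probability at most $\delta/2$. Every $V_r$ is thus within total variation $\delta/2$ of one law that does not depend on $r$. Any two are within $\delta$ of each other.

**Step 2: Regret.** Some arm has $|\mu_i-\mu_1|\ge\Delta_{\max}/2$. For $n_0=\lceil33\ell/\Delta_{\max}^2\rceil$, we have $n_0\Delta_{\max}/2>2\sqrt{2n_0\ell}$. If the horizon allows $n_0$ sweeps, Hoeffding's inequality shows that the gate opens by then, except with probability $2e^{-\ell}$. Whether or not it does, the regret before the gate is at most

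$$Kn_0\Delta_{\max}+2Te^{-\ell}\le34K\ell/\Delta_{\max}.$$

The remaining rounds are an initial segment of a fresh run of $\pi$. They contribute at most $\mathrm{Reg}(\pi,\nu,T)$. ∎

### B.2 Proof of Lemma 5

**Step 1: Privacy.** The start and end times of all duels are deterministic. Neighbouring views $r,r'$ therefore differ within one fixed duel, say of length $n$. If the horizon cuts this duel short, then $V_r=V_{r'}$.

Otherwise, let $U$ consist of everything before the duel, together with the orders of its sweeps. The law of $U$ is the same under both views. Given $U$ and the duel's output $Y$, the law of the entire action sequence is also the same, because these rewards are never used again. By data processing, $D_f(V_r\|V_{r'})$ is at most the expected divergence between the two conditional laws of $Y$ given $U$.

Changing one reward changes $Z$ by at most 1, and soft thresholding is 1-Lipschitz. The conditional laws are therefore always $\epsilon(n)$-close.

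Number the duel's rewards $r_1,\dots,r_{2n}$. Then

$$Z=\sum_{k=1}^ns_k(r_{2k-1}-r_{2k}),$$

where the $s_k$ are independent uniform signs. Under each view, $\mathbb P(|Z|>b(n))\le\delta(n)/2$. With probability at least $1-\delta(n)$, both thresholded values are zero and the conditional laws coincide. This proves the privacy bound.

**Step 2: Accuracy of a duel.** In a stochastic environment, let $\xi=Y-n(\mu_i-\mu_{i'})$ be the error of a duel between $i$ and $i'$. Thresholding moves $Z$ by at most $b(n)$. Conditionally on the past, Hoeffding's inequality and the Laplace tail give $\mathbb P(|\xi|>xw(n))\le3e^{-x}$ for $x\ge1$. Hence, for $\lambda\ge1$,

$$\mathbb E|\xi|\le3w(n),\qquad\mathbb E\big(|\xi|-\lambda w(n)\big)_+\le3e^{-\lambda}w(n).\tag{4}$$

We bound the regret of all $J+1$ complete phases, which can only overcount. Write $\eta_j=w(2^j)/2^j$. The assumptions on $w$ give $\eta_{j+1}\le\eta_j\le2\eta_{j+1}$ and $\eta_0\ge1$. Let $\underline\Delta_j$ and $\overline\Delta_j$ be the minimum and average gap over the slots at the start of phase $j$.

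**Step 3: Cost of a phase.** Condition on the start of phase $j$. In a knockout duel of length $n$, the winner's gap exceeds the smaller of the two gaps by at most $|\xi|/n$. At level $k$, we have $w(n)/n\le(2/3)^{k/2}\eta_j$. By (4) and induction on the level, the winner of any sub-bracket has expected gap at most the minimum gap in that sub-bracket, plus

$$3\eta_j\sum_{k\ge0}(2/3)^{k/2}\le17\eta_j.\tag{5}$$

Level $k$ has $S2^{-k}$ entrants. Each is pulled at most $2\cdot2^j(3/2)^k$ times, and their average expected gap is at most $\overline\Delta_j+17\eta_j$. Summing over levels, the knockout costs at most $8\cdot2^jS(\overline\Delta_j+17\eta_j)$.

The replacement duels cost at most $2^jS(2\overline\Delta_j+17\eta_j)$. The expected regret of phase $j$ is therefore at most

$$10\cdot2^jS\,\big(\mathbb E\overline\Delta_j+17\eta_j\big).\tag{6}$$

**Step 4: Quality of the slots.** A replacement in phase $j$ increases a slot's gap by at most $(|\xi|-\lambda_jw(2^j))_+/2^j$. Apply this to a best slot. Since $\underline\Delta_0=0$ and $\eta_l\le2^{J-l}\eta_J$, inequality (4) gives

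$$\mathbb E\underline\Delta_j\le\sum_{l<j}3e^{-\lambda_l}\eta_l\le\frac3e\,\eta_J\sum_{k\ge0}(2/e)^k\le5\eta_J.$$

By (5), the champion of phase $j$ has expected gap at most $22\eta_j$.

Whether or not a slot is replaced, its new gap is at most the champion's gap plus $\lambda_j\eta_j+|\xi|/2^j$. For $j<J$, it follows that

$$\mathbb E\overline\Delta_{j+1}\le(25+\lambda_j)\eta_j\le104\,\lambda_{j+1}\eta_{j+1}.$$

Also $\overline\Delta_0\le1\le\lambda_0\eta_0$. Substituting into (6) and using $S<2K$ proves the regret bound. ∎

### B.3 Proof of Theorem 6

For part 1, take $\epsilon(n)=\epsilon$, $\delta(n)=\delta$ and $w(n)=b(n)+\sqrt n+1/\epsilon$. Apply Lemma 5 to total variation, and also to $f(y)=(y-e^\epsilon)_+$ when $\epsilon<\infty$. This gives both privacy claims. The regret bound follows from

$$\sum_j\lambda_j2^{j/2}\le C\sqrt{T/K},\qquad\sum_j\lambda_j\le C\ln^2(eT/K).$$

For part 2, set

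$$\Lambda(n)=1+(\rho n)^{-1/2},\qquad\epsilon(n)=2\sqrt{\rho\Lambda(n)},\qquad\delta(n)=e^{-4\Lambda(n)}.$$

Since $\delta(n)h(\Lambda(n))\le1$, Lemmas 5 and 14 give $H_\alpha(V_r\|V_{r'})\le e^{\rho\alpha(\alpha-1)}-1$ for all $\alpha>1$ and all neighbouring views. This is $\rho$-View zCDP.

Moreover,

$$b(n)\le4\sqrt n+4(n/\rho)^{1/4},\qquad1/\epsilon(n)\le(n/\rho)^{1/4}.$$

We may therefore take $w(n)=5\sqrt n+5(n/\rho)^{1/4}$. Since $\sum_j\lambda_j2^{j/4}\le C(T/K)^{1/4}$, Lemma 5 gives the stated regret. ∎

## Appendix C. Proofs of Section 5 (Regret Lower Bounds)

Let $p_i$ be the Bernoulli mass function of arm $i$. The history has law

$$\mathbb P_\nu(a,r)=\pi(a\,\|\,r)\prod_tp_{a_t}(r_t).\tag{7}$$

### C.1 Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Fix $a$, $t$ and the rewards $r_{-t}$ outside round $t$. Let $q_y$ be the value of $\pi(a\,\|\,r)$ when $r_t=y$. Differentiating (7) gives

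$$\frac\partial{\partial\mu_i}\mathbb P_\nu(E)=\sum_{a\in E}\ \sum_{t:a_t=i}\ \sum_{r_{-t}}(q_1-q_0)\prod_{s\ne t}p_{a_s}(r_s).$$

Since $p_i(0),p_i(1)\ge1/4$,

$$|q_1-q_0|=\psi_t\,(q_0+q_1)\le4\psi_t\sum_yp_i(y)q_y.$$

The value of $\psi_t$ does not depend on $r_t$. Substituting and using (7) again proves the lemma. ∎

*Proof of Lemma 8.*

**Step 1: Regret.** Since $\sum_iN_i=T$, Markov's inequality gives $\frac1K\sum_i\mathbb P_0(E_i)\ge1/3$. By Lemma 7,

$$\frac1K\sum_i\mathbb P_{i,\Delta}(E_i)\ge\frac13-4\int_0^\Delta\Gamma(\theta)\,d\theta\ge\frac16.$$

On $E_i$, arms other than $i$ are pulled at least $T-m\ge T/4$ times. This proves part 1.

**Step 2: The likelihood ratio.** By (7),

$$W_i=\frac{d\mathbb P_{i,\theta}}{d\mathbb P_0}=\prod_{t:A_t=i}\big(1+2\theta(2R_t-1)\big).$$

Under $\mathbb P_0$, each factor has conditional fourth moment $\kappa=1+24\theta^2+16\theta^4\le e^{24\theta^2}$. Thus $W_i^4\kappa^{-N_i}$ is the final value of a martingale with mean one. Consequently,

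$$\mathbb E_0[W_i^4\mathbf 1_{E_i}]\le e^{24m\Delta^2}.$$

**Step 3: Change of measure.** Write $\psi_t\le u+\zeta_t$, where $\zeta_t=(\psi_t-u)_+$. The term $u$ contributes at most $mu$ to $\Gamma(\theta)$. For the other term, apply Hölder's inequality jointly over $i$, $t$ and the history:

$$\begin{aligned}
\frac1K\sum_i\mathbb E_0\Big[W_i\mathbf 1_{E_i}\sum_{t:A_t=i}\zeta_t\Big]
&\le\Big(\frac1K\sum_i\mathbb E_0[W_i^4\mathbf 1_{E_i}N_i]\Big)^{1/4}\Big(\frac1K\sum_t\mathbb E_0\zeta_t^{4/3}\Big)^{3/4}\\
&\le\big(me^{24m\Delta^2}\big)^{1/4}\Big(m\max_t\mathbb E_0\zeta_t^{4/3}\Big)^{3/4}.
\end{aligned}$$

This proves part 2. ∎

### C.2 Privacy Bounds on the Sensitivity

**Lemma 15.** *For laws $P,Q$ on a finite set, let $\psi=|P-Q|/(P+Q)$, viewed as a random variable under $G=(P+Q)/2$.*

1. *If $P,Q$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions, then $\mathbb E_G(\psi-\epsilon)_+\le\delta$.*
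2. *If they satisfy the $\rho$-zCDP inequalities in both directions and $\rho\le1$, then $G(\psi>y)\le2e^{-y^2/(4\rho)}$ for all $y\ge0$.*

*Proof.* Let $u=\tanh(\epsilon/2)\le\epsilon$. Pointwise,

$$(P+Q)(\psi-u)_+=(1-u)\big[(P-e^\epsilon Q)_++(Q-e^\epsilon P)_+\big].$$

Summing proves part 1.

For part 2, let $Z=\ln(P/Q)$, so that $\psi=\tanh(|Z|/2)\le|Z|/2$. We have $G\le P$ where $Z>0$, and $G\le Q$ where $Z<0$. Hence

$$G(\psi>y)\le P(Z>2y)+Q(-Z>2y)\le2e^{\rho s(s+1)-2sy}\qquad\text{for all }s>0.$$

For $y\ge\rho$, take $s=y/(2\rho)$. For $y<\rho$, the claimed bound exceeds 1. ∎

We use the lemma in two ways.

*Views.* By (7), $\mathbb P_0(a,r)=2^{-T}V_r(a)$. Pair each $r$ with $r^{(t)}$. The law of $\psi_t$ under $\mathbb P_0$ is then a mixture of the laws in Lemma 15, for pairs $(V_r,V_{r^{(t)}})$. Under View privacy, the bounds of the lemma therefore hold for $\psi_t$ under $\mathbb P_0$.

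*Tables.* Let $\nu$ be any Bernoulli environment. Draw a table $X$ with independent entries $X_{s,i}\sim p_i$. Let $X^y$ be $X$ with row $t$ set constantly to $y\in\{0,1\}$. Let $\psi^X$ be the function $\psi$ for the pair $(M_{X^0},M_{X^1})$. For $g\ge0$, equations (2) and (7) give

$$\mathbb E_\nu g(\psi_t)=\mathbb E_X\sum_a\sum_yp_{a_t}(y)M_{X^y}(a)\,g(\psi^X(a))\le\mathbb E_X\sum_a\big(M_{X^0}(a)+M_{X^1}(a)\big)g(\psi^X(a)).$$

Under Table privacy, the bounds of the lemma therefore hold for $\psi_t$ in every Bernoulli environment, with an extra factor 2.

### C.3 Proofs for View DP

*Proof of Theorem 9.* The upper bound follows from Theorem 6(1), applied once with parameters $(\infty,\delta)$ and once with $(\epsilon,1)$.

For the lower bound, by (1) it suffices to prove

$$\mathrm{Reg}^*\ge c\min\{T,\ K/\epsilon,\ \sqrt{KT\ln(1/\delta)}\}.$$

If $\delta>48^{-8}$, this follows from (1). Otherwise set

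$$\Delta=\min\Big\{\frac14,\ \frac1{48m\epsilon},\ \sqrt{\frac{\ln(1/\delta)}{56m}}\Big\}.$$

Since $\psi_t\le1$, Lemma 15 gives $\mathbb E_0(\psi_t-\epsilon)_+^{4/3}\le\delta$. Lemma 8(2), with $u=\epsilon$, yields

$$\Delta\,\Gamma(\theta)\le\frac1{48}+m\Delta\,e^{6m\Delta^2}\delta^{3/4}.$$

The last term vanishes if $\delta=0$. If $\delta>0$, then $m\le T\le1/\delta$ gives

$$m\Delta=\sqrt m\sqrt{m\Delta^2}\le\delta^{-1/2}e^{m\Delta^2}.$$

The last term is then at most $\delta^{1/4}e^{7m\Delta^2}\le\delta^{1/8}\le1/48$. Lemma 8(1) gives regret at least $\Delta T/24$, which has the required order. ∎

*Proof of Theorem 10.* The upper bound is Theorem 6(2). If $\rho m\ge1$, then $(K^3T/\rho)^{1/4}\le2\sqrt{KT}$, and (1) gives the lower bound.

Suppose $\rho m<1$, which implies $\rho<1$. By Lemma 15,

$$\mathbb E_0(\psi_t-u)_+^2\le\int_0^\infty4y\,e^{-(u^2+y^2)/(4\rho)}\,dy=8\rho\,e^{-u^2/(4\rho)}.$$

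The $4/3$-norm in Lemma 8(2) is therefore at most $3\sqrt\rho\,e^{-u^2/(8\rho)}$. Choose

$$\Delta=\frac1{100}\min\{1,(\rho m^3)^{-1/4}\},\qquad u=7\Delta\sqrt{\rho m}.$$

Then $u^2/(8\rho)\ge6m\Delta^2$, and so

$$\Delta\,\Gamma(\theta)\le7\Delta^2\sqrt{\rho m^3}+3\Delta m\sqrt\rho\le0.0007+0.03(\rho m)^{1/4}<\frac1{24}.$$

By Lemma 8(1), the regret is at least $\Delta T/24\ge c\min\{T,(K^3T/\rho)^{1/4}\}$. Combining this with (1) completes the proof. ∎

*Proof of Corollary 11.* Since $\bar\delta$ is nonincreasing, a policy that is both $(\epsilon,0)$-View DP and $(0,\bar\delta(\epsilon))$-View DP satisfies the whole profile. If $\Psi<\infty$, apply Theorem 6(1) at an $\epsilon$ that attains the infimum to within 1. If $\Psi=\infty$, the upper bound is trivial.

For the lower bound, take any $0<\Psi'<\Psi$ and put $\epsilon=K/\Psi'$. By the definition of $\Psi$,

$$\sqrt{KT\ln(1/\bar\delta(\epsilon))}>\Psi'.$$

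If $\bar\delta(\epsilon)\le1/T$, Theorem 9 gives $\mathrm{Reg}^*\ge c\min\{T,\Psi'\}$. Otherwise $\Psi'\le\sqrt{KT\ln T}$, and (1) gives $\mathrm{Reg}^*\ge c\Psi'/\sqrt{\ln T}$. Let $\Psi'\uparrow\Psi$ and combine with (1). ∎

### C.4 Proofs for Table DP

*Proof of Theorem 12.* For every $u\ge0$,

$$\Gamma(\theta)\le mu+T\max_{i,t}\mathbb E_{i,\theta}(\psi_t-u)_+.$$

Under $(\epsilon,\delta)$-Table DP, take $u=\epsilon$. Appendix C.2 gives

$$\Gamma(\theta)\le m\epsilon+2T\delta\le2T(\epsilon+K\delta)/K.$$

Under $\rho$-Table zCDP, integrating the tail bound gives $\mathbb E_{i,\theta}(\psi_t-u)_+\le8\sqrt\rho\,e^{-u^2/(4\rho)}$. Taking $u=2\sqrt{\rho\ln K}$ yields

$$\Gamma(\theta)\le CT\sqrt{\rho\ln K}/K.$$

In either case, let $\overline\Gamma$ be the bound obtained. Apply Lemma 8(1) with $\Delta=\min\{1/4,1/(24\overline\Gamma)\}$, and combine with (1). ∎

*Proof of Theorem 13.* Fix a suboptimal arm $i$, a number $d\in(\Delta_i,3/4-\mu_i]$ and $s\in(0,1)$. Put

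$$n=\frac{(1-s)\ln T}{4\epsilon d}.$$

Let $g(\theta)$ be the probability of $\{N_i\le n\}$ when the mean of arm $i$ is $\mu_i+\theta$. Lemma 7 and Appendix C.2 give

$$|g'(\theta)|\le4n\epsilon\,g(\theta)+8/T\qquad\text{for }\theta\in[0,d].$$

By Grönwall's inequality, $g(0)\le T^{1-s}\big(g(d)+8/T\big)$.

At $\theta=d$, arm $i$ is the unique best arm, and the regret is at least $(d-\Delta_i)(T-n)g(d)$. Consistency gives $g(d)=o(T^{s-1})$. Hence $g(0)\to0$, and

$$\liminf_{T\to\infty}\frac{\mathbb E_\nu[N_i]}{\ln T}\ge\frac{1-s}{4\epsilon d}.$$

Let $s\downarrow0$ and $d\downarrow\Delta_i$. Multiplying by $\Delta_i$ and summing over the $K-1$ suboptimal arms proves the theorem. ∎
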